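\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\begin{document}

\title{Fractional smoothness of path norm regularized deep networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Up to a reflection, the nonlinear activations that are $1$-Lipschitz, idempotent and non-negative homogeneous form the family $\max\{x,-cx\}$, $0\le c\le 1$, which joins ReLU to the absolute value. We show that each of them has a critical exponent $\kappa(c)$. Networks of bounded path norm and arbitrary size approximate all functions on $[0,1]$ of smoothness $s$ if $s>\kappa(c)$, and fail to do so if $s<\kappa(c)$. We prove that
$$2-\tfrac4\pi\arctan\sqrt c\;\le\;\kappa(c)\;\le\;2-\log_3(1+2c),$$
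so that the exponent is fractional for every activation of the family except ReLU and the absolute value.

\vskip.2cm\noindent{\bf Keywords}: deep neural networks, path norm regularization, parametric ReLU, critical smoothness, complex interpolation
\end{abstract}

\section{Introduction}
Modern neural networks are often so large that the number of parameters says little about their complexity, and a norm of the weights is used instead. A standard choice is the path norm, whose statistical properties are studied in \cite{N}. Once the depth and the width are left free, the basic approximation question is which functions can be reached within a given norm budget.

For the ReLU activation, rates of approximation of smooth functions under norm constraints are given in \cite{JWY} and \cite{YZ}. In one variable the norm is closely tied to the second derivative. The cost of a function for shallow ReLU networks is essentially the total variation of its derivative (\cite{SESS}), and depth does not change this. For convex \emph{monotone} activations, a depth independent bound on this variation under $l_\infty$ operator norm constraints is proved in \cite{NGBU}. It is shown in \cite{NN} that depth only rescales the univariate norm constrained ReLU class by a constant. Path based norms for other activations are considered in \cite{LMW}.

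Beknazaryan \cite{B} takes as a requirement three properties of ReLU listed in \cite{N}: it is $1$-Lipschitz, idempotent and non-negative homogeneous. He observes that the absolute value has the same properties and represents triangle waves with a smaller path norm, and he uses it to approximate analytic functions with polylogarithmic path norm. A triangle wave of height $1$ with $N$ linear pieces costs a path norm of order $N^2$ with ReLU, and of order $N$ with the absolute value. Thus the path norm charges for two derivatives in the first case and for one in the second.

These two activations are the endpoints of the whole family singled out by the three properties, namely $\max\{x,-cx\}$ with $0\le c\le1$. The purpose of this paper is to find out whether the other members behave like ReLU or like the absolute value. It turns out that they behave like neither. For $0<c<1$ we show that (i) the triangle wave costs $N^{\kappa(c)+o(1)}$, where $1<\kappa(c)<2$; (ii) the same number $\kappa(c)$ is the exact decay exponent of the Fourier coefficients of networks of unit path norm, and the exact smoothness threshold for approximation with bounded path norm; (iii) analytic functions can be approximated with polylogarithmic size and bounded path norm. Our explicit bounds on $\kappa(c)$ agree at $c=0$ and $c=1$, but we do not obtain a closed formula in between.

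The main step is a regularity estimate that holds at every depth. The arguments for monotone activations do not apply, since for $c>0$ the variation of the derivative can grow exponentially with the depth. Instead we replace each neuron by a linear operator in which the slope is a complex variable, in the spirit of Stein's interpolation of analytic families of operators \cite{St}. To our knowledge, no depth independent regularity beyond Lipschitz continuity was previously known for any $c\in(0,1)$.

\textit{Notation:} For a matrix $W$, the matrix $|W|$ has entries $|W_{ij}|$. We write $\sigma(x)=\max\{x,0\}$ and $\Delta_h^2u(x)=u(x+h)-2u(x)+u(x-h)$. The $2$-periodic triangle wave is $\tau(t)=\operatorname{dist}(t,2\mathbb Z)$, and $\tau_N(x)=\tau(Nx)$, $x\in[0,1]$, for $N\in\mathbb N$. The letter $C$ denotes positive constants that may change from line to line, while $c$ is always the parameter of the activation.

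\section{The class of admissible networks}
We use the setting of \cite{B}. A network of depth $L$ with activation $\alpha$ is a function
\begin{equation}\label{net}
F(\mathbf x)=W_L\circ\alpha\circ W_{L-1}\circ\dots\circ\alpha\circ W_0(1,\mathbf x),\qquad \mathbf x\in[0,1]^d,
\end{equation}
where the $W_i$ are real matrices, $W_L$ is a row, and $\alpha$ acts on each coordinate. Its width is the largest dimension of a layer. Its \textit{path norm} $\|F\|_\times$ is the sum of the $d+1$ entries of the row $|W_L|\cdots|W_0|$.

Call $\alpha$ \textit{admissible} if it is nonlinear, $1$-Lipschitz, and satisfies $\alpha\circ\alpha=\alpha$ and $\alpha(\lambda x)=\lambda\alpha(x)$ for $\lambda\ge0$. Such functions are easy to list. Replacing $\alpha(x)$ by $-\alpha(-x)$ preserves admissibility and amounts to changing the signs of $W_0$ and $W_L$, so we may assume that $\alpha$ takes a positive value. Every value of $\alpha$ is a fixed point, so homogeneity gives $\alpha(x)=x$ for $x\ge0$. If $\alpha$ also took a negative value, it would be the identity for the same reason. Hence $c=\alpha(-1)\in[0,1]$, and $\alpha$ equals
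$$\alpha_c(x)=\max\{x,-cx\}.$$
Conversely, each $\alpha_c$, $0\le c\le1$, is admissible. These are the parametric ReLUs of \cite{He} with slope in $[-1,0]$. In particular $\alpha_0=\sigma$ and $\alpha_1(x)=|x|$.

For a continuous function $f$ on $[0,1]$ define
$$B_c(f,\varepsilon)=\inf\big\{\|F\|_\times:\ \|F-f\|_\infty\le\varepsilon\big\},\qquad \|f\|_{(c)}=\sup_{\varepsilon>0}B_c(f,\varepsilon)\in[0,\infty].$$
The infimum is taken over networks with activation $\alpha_c$ \emph{of all depths and widths}. Thus $\|f\|_{(c)}$ is the least budget with which $f$ can be approximated arbitrarily well. The cost of the triangle wave is denoted by
$$\rho_c(N)=\|\tau_N\|_{(c)}.$$

The usual way of building $\tau_N$ is to iterate $\tau_2$ (\cite{Te}, \cite{Y}). With the activation $\alpha_c$ we have
\begin{equation}\label{double}
\tau_2(x)=1-\frac{\alpha_c(2x-1)+\alpha_c(1-2x)}{1+c},
\end{equation}
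so doubling the frequency costs a factor $4/(1+c)$. This suggests an exponent between $1$ and $2$. However, we will see that \eqref{double} is not the cheapest construction, and one has to rule out that very deep networks, which may fold their input by many small steps, do as well as the absolute value.

\section{Main results}
We first show that for $c<1$ the path norm controls more than one derivative, regardless of the depth, the width and the dimension. Put
$$\omega(c)=\frac4\pi\arctan\sqrt c.$$
This function increases from $\omega(0)=0$ to $\omega(1)=1$.

\begin{theorem}\label{reg}
Let $F$ be a network \eqref{net} with activation $\alpha_c$, $c\in[0,1]$, and let $B\le\|F\|_\times$ be the sum of the last $d$ entries of $|W_L|\cdots|W_0|$. For $\mathbf a,\mathbf b\in[0,1]^d$ put $f(x)=F((1-x)\mathbf a+x\mathbf b)$. Then
$$\int_h^{1-h}|\Delta_h^2f(x)|\,dx\le 2Bh^2\min\big\{h^{-\omega(c)},\,(1+2c)^L\big\},\qquad 0<h<\tfrac12.$$
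\end{theorem}

Hence every $f$ with $\|f\|_{(c)}<\infty$ lies in the Besov space $B^{2-\omega(c)}_{1,\infty}$. The biases do not enter $B$, so the theorem also applies, with $B\le1$, to networks with arbitrary biases whose weight matrices have $l_\infty$ operator norm at most $1$. For $c=0$ it reduces to the known bound on the variation of $f'$ (\cite{NGBU}, \cite{NN}).

Theorem \ref{reg} gives the lower bound in the next result. The upper bound comes from a construction that triples the frequency at the cost of a factor $9/(1+2c)$.

\begin{theorem}\label{exp}
For each $c\in[0,1]$ the limit
$$\kappa(c)=\lim_{N\to\infty}\frac{\log\rho_c(N)}{\log N}$$
exists, and $\rho_c(N)\ge N^{\kappa(c)}$ for all $N$. The function $\kappa$ is non-increasing, and
\begin{equation}\label{bounds}
2-\frac4\pi\arctan\sqrt c\;\le\;\kappa(c)\;\le\;2-\log_3(1+2c).
\end{equation}
In particular, $\kappa(0)=2$, $\kappa(1)=1$, and $1<\kappa(c)<2$ for all $0<c<1$.
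\end{theorem}

For example, $1.21<\kappa(0.5)<1.37$ and $1.03<\kappa(0.9)<1.07$. Thus the absolute value is polynomially cheaper than every other $\alpha_c$, and ReLU is polynomially more expensive than every other $\alpha_c$. By \eqref{bounds}, $\kappa$ is continuous at both endpoints, and so it takes infinitely many values. These differences are caused by depth. By the second bound in Theorem \ref{reg}, networks of depth $o(\log N)$ need path norm $N^{2-o(1)}$ to compute $\tau_N$ for every $c$, while the networks giving the upper bound in \eqref{bounds} have depth $O(\log N)$.

The next two lemmas show that $\kappa(c)$ does not depend on the particular shape of the wave. By the first one, no function can contain the frequency $N$ more cheaply than $\tau_N$ does, up to a constant.

\begin{lemma}\label{fourier}
There is an absolute constant $C$ such that for all $c\in[0,1]$ and $N\in\mathbb N$,
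$$\frac{2}{\pi^2\rho_c(N)}\le\sup_{\|f\|_{(c)}\le1}\bigg|\int_0^1f(x)\cos(\pi Nx)\,dx\bigg|\le\frac{C}{\rho_c(N)}.$$
\end{lemma}

By the second one, an arbitrary pattern at scale $1/N$ is hardly more expensive than the periodic one.

\begin{lemma}\label{spline}
For $c\in[0,1]$ and $\eta>0$ there is a constant $C=C(c,\eta)$ with the following property. If $p:[0,1]\to[-1,1]$ is affine on each interval $[k/N,(k+1)/N]$, $0\le k<N$, then $\|p\|_{(c)}\le CN^{\kappa(c)+\eta}$.
\end{lemma}

For $0<s\le2$ let $\Lambda^s$ be the set of continuous $f:[0,1]\to[-1,1]$ with $|\Delta_h^2f(x)|\le h^s$ whenever $h>0$ and $x\pm h\in[0,1]$. For non-integer $s$ this is, up to constants, the H\"older ball of order $s$. The two lemmas identify $\kappa(c)$ as the critical smoothness.

\begin{theorem}\label{holder}
Let $c\in[0,1]$, $\kappa=\kappa(c)$ and $0<s\le2$.
\begin{enumerate}
\item[(i)] If $s>\kappa$, then $B_c(f,\varepsilon)\le C(c,s)$ for all $f\in\Lambda^s$ and $\varepsilon>0$.
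\item[(ii)] If $s\le\kappa$ and $\eta>0$, then $B_c(f,\varepsilon)\le C(c,s,\eta)\,\varepsilon^{-(\kappa-s+\eta)/s}$ for all $f\in\Lambda^s$ and $\varepsilon\in(0,1)$.
\item[(iii)] If $s<\kappa$, then there is $f\in\Lambda^s$ with $B_c(f,\varepsilon)\ge \varepsilon^{-(\kappa-s)/s}/C(s)$ for all sufficiently small $\varepsilon$.
\end{enumerate}
\end{theorem}

Finally we return to analytic functions. With any $c>0$, the saving in \eqref{double} makes the path norm of Yarotsky's approximation of $x^2$ (\cite{Y}) a convergent series. The approach of \cite{B} then extends to every admissible activation other than ReLU, with a path norm that does not depend on the accuracy.

\begin{theorem}\label{analytic}
Let $c\in(0,1]$, $\delta\in(0,1)$ and $f(\mathbf x)=\sum_{\mathbf k\in\mathbb N_0^d}a_{\mathbf k}\mathbf x^{\mathbf k}$ with $\sum_{\mathbf k}|a_{\mathbf k}|\le A$. There is a constant $C=C(c,d,\delta,A)$ such that for each integer $m\ge2$ some network $F$ with activation $\alpha_c$, depth at most $Cm\log m$, width at most $Cm^d$ and $\|F\|_\times\le C$ satisfies
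$$|F(\mathbf x)-f(\mathbf x)|\le2^{-m},\qquad\text{for all }\mathbf x\in[0,1-\delta]^d.$$
\end{theorem}

We close this section with what remains open. As $c\to1$, \eqref{bounds} gives the correct order, since it places $(\kappa(c)-1)/(1-c)$ between $1/\pi+o(1)$ and $2/(3\ln3)+o(1)$. As $c\to0$, it only places $2-\kappa(c)$ between multiples of $c$ and of $\sqrt c$. We do not know whether the upper bound in \eqref{bounds} is an equality.

\section{Proofs}
The proof of Theorem \ref{reg} rests on a linear operator that imitates one neuron. Let $\mathbb T=\mathbb R/2\mathbb Z$, and let $\mathcal P$ be the space of continuous complex-valued functions on $\mathbb T$ with finitely many affine pieces. On $\mathcal P$ consider the seminorms
$$E(u)=\Big(\int_{\mathbb T}|u'(t)|^2\,dt\Big)^{1/2},\qquad V(u)=\sum_{t\in\mathbb T}|u'(t+)-u'(t-)|.$$
Let $D\ne\mathbb T$ be a finite, possibly empty, union of disjoint open arcs. Denote by $P_Du$ the function in $\mathcal P$ that equals $u$ outside $D$ and is affine on each arc of $D$. In other words, over each arc the graph of $u$ is replaced by its chord. Put also $P_{\mathbb T}=0$. For $z\in\mathbb C$ define the linear operator
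$$R_D(z)u=P_Du+z(u-P_Du).$$

\begin{lemma}\label{chord}
The operators $R_D(z)$ have the following properties.
\begin{enumerate}
\item[(i)] If $y\in\mathcal P$ is real and $D=\{y<0\}$, then $R_D(-c)y=\alpha_c\circ y$.
\item[(ii)] $E(R_D(z)u)\le E(u)$ for all $u\in\mathcal P$ and $|z|\le1$.
\item[(iii)] $V(R_D(z)u)\le(|1-z|+|z|)V(u)$ for all $u\in\mathcal P$ and $z\in\mathbb C$.
\end{enumerate}
\end{lemma}
\begin{proof}
All three statements are clear if $D=\mathbb T$, so let $D\neq\mathbb T$.

(i) The function $y$ vanishes at the ends of each arc of $D$. Hence $P_Dy=0$ on $D$, and $R_D(-c)y$ equals $-cy$ on $D$ and $y$ elsewhere.

(ii) On each arc of $D$ the derivative $(P_Du)'$ is constant and equals the mean of $u'$ over the arc. The derivative $(u-P_Du)'$ has mean zero on each arc and vanishes almost everywhere outside $D$. The two derivatives are therefore orthogonal in $L^2(\mathbb T)$, and
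$$E(R_D(z)u)^2=E(P_Du)^2+|z|^2E(u-P_Du)^2\le E(u)^2.$$

(iii) Since $R_D(z)u=(1-z)P_Du+zu$, it is enough to show that $V(P_Du)\le V(u)$. The arcs can be treated one after another, so let $D$ be a single arc. If its complement is a point, then $P_Du$ is constant. Otherwise let $s_-$ and $s_+$ be the slopes of $u$ just before and just after $D$, and let $v$ be the part of the sum $V(u)$ that comes from the closure of $D$. For almost every $t\in D$,
$$|s_--u'(t)|+|u'(t)-s_+|\le v.$$
Averaging over $D$ gives $|s_--\bar s|+|\bar s-s_+|\le v$, where $\bar s$ is the slope of the chord. The left-hand side is the part of $V(P_Du)$ that comes from the closure of $D$, and the other jumps are unchanged.
\end{proof}

\begin{proof}[Proof of Theorem \ref{reg}]
Feed the network with the input
$$X(t)=\big(1,\ (1-\tau(t))\mathbf a+\tau(t)\mathbf b\big),\qquad t\in\mathbb T.$$
The output is then $f\circ\tau$. The first coordinate of $X$ has $E=V=0$, and the other coordinates have $E\le\sqrt2$ and $V\le4$. Let $y_{l,j}\in\mathcal P$ be the argument of the activation in the $j$-th neuron of the $l$-th hidden layer, and put $D_{l,j}=\{y_{l,j}<0\}$. These sets are determined by the given network and are kept fixed from now on. Let $\mathbf R_l(z)$ act on a vector of functions by applying $R_{D_{l,j}}(z)$ to its $j$-th coordinate, and put
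$$U_z=W_L\mathbf R_L(z)W_{L-1}\cdots W_1\mathbf R_1(z)W_0X.$$
This is a polynomial in $z$ with coefficients in $\mathcal P$. By Lemma \ref{chord}(i) and induction on the layer, $U_{-c}=f\circ\tau$.

If a seminorm $S$ is applied to each coordinate of a vector of functions $\mathbf u$, then $S(W\mathbf u)\le|W|S(\mathbf u)$ coordinatewise. So Lemma \ref{chord} yields
\begin{equation}\label{EV}
E(U_z)\le\sqrt2B\quad(|z|\le1),\qquad V(U_z)\le4B(|1-z|+|z|)^L\quad(z\in\mathbb C).
\end{equation}
For $u\in\mathcal P$ we have
\begin{equation}\label{diff}
\|\Delta_h^2u\|_{L^1(\mathbb T)}\le2h\|u'\|_{L^1(\mathbb T)}\le2\sqrt2\,hE(u),\qquad\|\Delta_h^2u\|_{L^1(\mathbb T)}\le h^2V(u).
\end{equation}
The second estimate holds because $\Delta_h^2u$ is the convolution of the measure $u''$ with the function $\sigma(h-|t|)$, whose integral is $h^2$.

Let $g=\operatorname{sign}\Delta_h^2(f\circ\tau)$ and consider the polynomial
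$$q(z)=\int_{\mathbb T}g(t)\,\Delta_h^2U_z(t)\,dt.$$
As $f\circ\tau$ is even and equals $f$ on $[0,1]$,
\begin{equation}\label{qc}
2\int_h^{1-h}|\Delta_h^2f(x)|\,dx\le q(-c).
\end{equation}
By \eqref{EV} and \eqref{diff}, $q(-c)\le4Bh^2(1+2c)^L$, which proves the depth dependent bound. The same estimates give two bounds that do not involve $L$:
$$|q(z)|\le4Bh\quad\text{for }|z|\le1,\qquad|q(z)|\le4Bh^2\quad\text{for }z\in[0,1].$$

On the strip $0\le\operatorname{Re}w\le1$ put $z(w)=-\tan^2(\pi w/4)$. From
$$|\tan(x+iy)|^2=\frac{\sin^2x+\sinh^2y}{\cos^2x+\sinh^2y}$$
we get $|z(w)|\le1$ on the strip. Moreover, $z(iy)=\tanh^2(\pi y/4)\in[0,1]$ for real $y$, and $z(\omega(c))=-c$. Thus the holomorphic function $q(z(w))$ is bounded by $4Bh$ on the whole strip and by $4Bh^2$ on the line $\operatorname{Re}w=0$. By Hadamard's three lines theorem,
$$q(-c)\le(4Bh^2)^{1-\omega(c)}(4Bh)^{\omega(c)}=4Bh^{2-\omega(c)}.$$
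Together with \eqref{qc} this completes the proof.
\end{proof}

The number $\omega(c)$ is the harmonic measure of the unit circle seen from $-c$ in the disc slit along $[0,1]$, familiar from Beurling's projection theorem (see \cite{GM}).

For the constructions it is convenient to allow connections that skip layers. The path norm is then the sum, over all paths from the inputs $(1,\mathbf x)$ to the output, of the absolute value of the product of the weights. This does not enlarge the class of networks. Indeed, the inputs and the outputs of all neurons are non-negative, so they can be carried to later layers by neurons with a single weight $1$, which changes neither the function nor the path norm. Note also that substituting networks of path norm at most $R$, $R\ge1$, for the non-constant inputs of a network $G$ gives a network of path norm at most $R\|G\|_\times$.

\begin{lemma}\label{calc}
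Let $u,v$ be continuous functions on $[0,1]$ and let $c\in[0,1]$.
\begin{enumerate}
\item[(i)] The functional $\|\cdot\|_{(c)}$ is absolutely homogeneous, subadditive and lower semicontinuous under uniform convergence. Also, $\|u\|_\infty\le\|u\|_{(c)}$ and $\|1\|_{(c)}=\|x\|_{(c)}=1$.
\item[(ii)] If $0\le c'\le c$, then $\|\alpha_{c'}\circ u\|_{(c)}\le\|u\|_{(c)}\le\|u\|_{(c')}$.
\item[(iii)] If $u$ takes values in $[0,1]$, then $\|v\circ u\|_{(c)}\le\|v\|_{(c)}\max\{1,\|u\|_{(c)}\}$.
\item[(iv)] Let $\psi$ be Lipschitz on $[-2,2]$ with $\psi'$ of bounded variation. If $\|u\|_\infty\le2$, then $\|\psi\circ u\|_{(c)}\le C(\psi)(1+\|u\|_{(c)})$. If $\|u\|_\infty,\|v\|_\infty\le1$, then $\|uv\|_{(c)}\le C(1+\|u\|_{(c)}+\|v\|_{(c)})$ with an absolute constant $C$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) follows from the definition, from placing networks side by side, and from $|\alpha_c(t)|\le|t|$.

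For (ii), note that $\alpha_{c'}(t)=\lambda\alpha_c(t)+(1-\lambda)t$ with $\lambda=(1+c')/(1+c)\in(0,1]$. So an $\alpha_{c'}$ neuron can be replaced by an $\alpha_c$ neuron and skip connections without increasing the path norm.

For (iii), the formula defining a univariate network $G$ makes sense on $\mathbb R$ and is $\|G\|_\times$-Lipschitz there. Hence $\|G\circ F-v\circ u\|_\infty\le\|G\|_\times\|F-u\|_\infty+\|G-v\|_\infty$, and we apply the substitution rule.

For (iv), each piecewise linear interpolant of $\psi$ has the form $\psi(-2)+\sum_ib_i\sigma(t-t_i)$, where $|t_i|\le2$ and $\sum_i|b_i|\le\|\psi'\|_\infty+\operatorname{Var}\psi'$. By (i) and (ii), $\|\sigma(u-t_i)\|_{(c)}\le\|u\|_{(c)}+2$. Letting the mesh tend to $0$ proves the first claim. The second follows from $4uv=(u+v)^2-(u-v)^2$.
\end{proof}

In particular, $\rho_c(N)\le\rho_0(N)<\infty$. For $n\in\mathbb N$ and $\varphi\in[0,2)$ we have $\tau(nx+\varphi)=\tau_{n+2}\big(\frac{nx+\varphi}{n+2}\big)$. So Lemma \ref{calc}(iii) and periodicity give
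\begin{equation}\label{phase}
\|\tau(nx+\varphi)\|_{(c)}\le\rho_c(n+2),\qquad\varphi\in\mathbb R.
\end{equation}

\begin{proof}[Proof of Theorem \ref{exp}]
We have $\tau_{NM}=\tau_N\circ\tau_M$, and $\tau_N(x)=\tau_M(Nx/M)$ for $N\le M$. By Lemma \ref{calc}, $\rho_c$ is therefore non-decreasing, $\rho_c(1)=1$, and $\rho_c(NM)\le\rho_c(N)\rho_c(M)$. It follows that $\rho_c(N)\le\rho_c(M)^{\lceil\log N/\log M\rceil}$ for all $N,M\ge2$. Hence the limit $\kappa(c)$ exists and equals $\inf_{M\ge2}\log\rho_c(M)/\log M$, which also gives $\rho_c(N)\ge N^{\kappa(c)}$. Monotonicity in $c$ follows from Lemma \ref{calc}(ii).

For the lower bound take $N\ge3$ and $h=1/N$. Then $\Delta_h^2\tau_N=2(1-2\tau_N)$, and the absolute value of this function has mean $1$ on each interval $[k/N,(k+1)/N]$. Applying Theorem \ref{reg} to networks that converge to $\tau_N$, we get
$$1-2/N\le2\rho_c(N)N^{\omega(c)-2}.$$
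Thus $\kappa(c)\ge2-\omega(c)$.

For the upper bound let
$$\Phi(u)=\alpha_c\big(\tfrac13-\alpha_c(u-\tfrac13)\big),\qquad u\in[0,1].$$
The argument of the outer activation is non-negative on $[0,\frac23]$ and non-positive on $[\frac23,1]$. So $\Phi$ has slopes $c,-1,c$ on the three thirds of $[0,1]$, with $\Phi(0)=\frac{1-c}3$ and $\Phi(\frac23)=0$. On the six intervals of length $\frac13$ that make up $[0,2]$, the function $\Phi\circ\tau$ has slopes
$$c,\quad-1,\quad c,\quad-c,\quad1,\quad-c.$$
The first, third and fifth slopes add up to $1+2c$, and the others add up to $-(1+2c)$. Comparing slopes and the values at $t=0$, we obtain the identity
\begin{equation}\label{triple}
(1+2c)\,\tau(3t)=3\sum_{j=0}^2\Phi\big(\tau(t+\tfrac{2j}3)\big)-(1-c),\qquad t\in\mathbb R.
\end{equation}
Put $r_k=\sup_{\varphi}\|\tau(3^kx+\varphi)\|_{(c)}$ and $\lambda=9/(1+2c)\ge3$. By \eqref{phase}, $r_0$ is finite. Since $\|\Phi\circ u\|_{(c)}\le\|u\|_{(c)}+\frac23$, \eqref{triple} gives
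$$r_{k+1}\le\frac{9(r_k+\frac23)+1}{1+2c}\le\lambda(r_k+1),$$
and so $r_{k+1}+\frac32\le\lambda(r_k+\frac32)$. Therefore $\rho_c(3^k)\le C\lambda^k$ and $\kappa(c)\le\log_3\lambda=2-\log_3(1+2c)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{fourier}]
The lower bound is attained by $f=\tau_N/\rho_c(N)$, because $\int_0^1\tau_N(x)\cos(\pi Nx)\,dx=-2/\pi^2$.

For the upper bound let $\|f\|_{(c)}\le1$ and $a=2\int_0^1f(x)\cos(\pi Nx)\,dx$. We may assume that $a\ne0$, and we have $|a|\le2$. The function $f\circ\tau$ is even and $2$-periodic, so for every $\varphi$,
$$\int_0^2f(\tau(x+y))\cos(\pi Ny-\varphi)\,dy=a\cos(\pi Nx+\varphi).$$
By \eqref{phase} and Lemma \ref{calc}, each function $x\mapsto f(\tau(x+y))$ has norm at most $\rho_0(3)$. The Riemann sums of the integral converge uniformly in $x$, and hence
\begin{equation}\label{cos}
\|\cos(\pi Nx+\varphi)\|_{(c)}\le2\rho_0(3)/|a|.
\end{equation}

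We now rebuild the triangle wave from two cosines. Let $\psi(u)=\arcsin u$ for $|u|\le1/\sqrt2$, and $\psi(u)=\frac\pi4\operatorname{sign}u$ otherwise. Then
$$\psi\big(\cos(\pi t+\tfrac\pi4)\big)+\psi\big(\cos(\pi t-\tfrac\pi4)\big)=\tfrac\pi2-\pi\tau(t).$$
Indeed, both sides are even and $2$-periodic. The two terms on the left equal $\frac\pi4-\pi t$ and $\frac\pi4$ on $[0,\frac12]$, and they equal $-\frac\pi4$ and $\frac{3\pi}4-\pi t$ on $[\frac12,1]$. As $\psi'$ has bounded variation, Lemma \ref{calc}(iv) and \eqref{cos} give $\rho_c(N)\le C(1+1/|a|)\le3C/|a|$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{spline}]
Let $\mathcal S$ be the set of functions $P:\mathbb R\to[-1,1]$ that are affine on each interval $[k,k+1]$, $k\in\mathbb Z$, and put
$$M(n)=\sup\big\{\|P(nx+\varphi)\|_{(c)}:\ P\in\mathcal S,\ \varphi\in\mathbb R\big\},\qquad n\in\mathbb N.$$
By Lemma \ref{calc}(iii), $M$ is non-decreasing. Also $M(1)<\infty$, since $P(x+\varphi)$ has slopes in $[-2,2]$ and at most one breakpoint in $(0,1)$. We need to show that $M(n)\le Cn^\beta$, where $\beta=\kappa(c)+\eta>1$.

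Fix an integer $K\ge2$ and $P\in\mathcal S$. In the expansion $P(t)=\sum_kP(k)\sigma(1-|t-k|)$ we group the indices by their residue $r$ modulo $2K$. The hat functions of one group add up to
$$H_r(t)=\sigma\Big(1-K\tau\Big(\frac{t-r}K\Big)\Big).$$
Define $Q_r\in\mathcal S$ by $Q_r(2j)=Q_r(2j+1)=P(r+2Kj)$, $j\in\mathbb Z$. If $|t-r-2Kj|\le1$, then $\frac{t-r}K+\frac12\in[2j,2j+1]$. Hence
$$P(t)=\sum_{r=0}^{2K-1}H_r(t)\,Q_r\Big(\frac{t-r}K+\frac12\Big).$$
Substitute $t=Knx+\varphi$. Both factors in each term are bounded by $1$. The first has norm at most $1+K\rho_c(n+2)$ by \eqref{phase}, and the second has norm at most $M(n)$. By Lemma \ref{calc}(iv),
$$M(Kn)\le C_0KM(n)+C_0K^2\rho_c(n+2),$$
where $C_0$ is an absolute constant. Since $\beta>1$, we can choose $K$ with $C_0K\le K^\beta/2$. By Theorem \ref{exp}, $\rho_c(n+2)\le Cn^\beta$. So the numbers $\mu_j=M(K^j)K^{-j\beta}$ satisfy $\mu_{j+1}\le\mu_j/2+C$ and are bounded. The claim follows from the monotonicity of $M$.
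\end{proof}

\begin{proof}[Proof of Theorem \ref{holder}]
Let $f\in\Lambda^s$ and let $p_j$ be its piecewise linear interpolant at the points $k2^{-j}$. For $j\ge1$ the difference $p_j-p_{j-1}$ vanishes at the nodes with even $k$ and equals $-\frac12\Delta^2_{2^{-j}}f$ at the nodes with odd $k$. Thus $\|p_j-p_{j-1}\|_\infty\le2^{-js}$. As $p_j\to f$ uniformly and $\|p_0\|_{(c)}\le3$, Lemma \ref{spline} gives
$$\|f-p_J\|_\infty\le C2^{-Js},\qquad\|p_J\|_{(c)}\le3+C\sum_{j=1}^J2^{j(\kappa+\eta-s)}.$$
Take the least $J\ge0$ for which the first bound is at most $\varepsilon/2$. Then $B_c(f,\varepsilon)\le\|p_J\|_{(c)}$. This proves (ii), and with $\eta=(s-\kappa)/2$ it proves (i).

For (iii) take the Weierstrass function $f(x)=\gamma\sum_{j\ge0}2^{-js}\cos(\pi2^jx)$. Since $s<2$,
$$|\Delta_h^2f(x)|\le\gamma\sum_{j\ge0}2^{-js}\min\{4,(\pi2^jh)^2\}\le C\gamma h^s,$$
so $f\in\Lambda^s$ for a small $\gamma=\gamma(s)>0$. Given $\varepsilon\le\gamma/4$, let $N$ be the largest power of $2$ with $\gamma N^{-s}/4\ge\varepsilon$. We have $\int_0^1f(x)\cos(\pi Nx)\,dx=\gamma N^{-s}/2$. So any network $F$ with $\|F-f\|_\infty\le\varepsilon$ satisfies, by Lemma \ref{fourier} and Theorem \ref{exp},
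$$\frac\gamma4N^{-s}\le\int_0^1F(x)\cos(\pi Nx)\,dx\le C\|F\|_\times N^{-\kappa}.$$
It remains to use that $N\ge\frac12(\gamma/(4\varepsilon))^{1/s}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{analytic}]
Let $\beta_j$ be the path norm of the network for $\tau_{2^j}$ obtained by iterating \eqref{double}, and put $\lambda=4/(1+c)\ge2$. Then $\beta_0=1$ and $\beta_j\le\lambda\beta_{j-1}+3$, so $\beta_j+3\le4\lambda^j$. By \cite{Y}, the function
$$S_r(x)=x-\sum_{j=1}^r4^{-j}\tau_{2^j}(x)$$
satisfies $0\le S_r(x)-x^2\le4^{-r-1}$ on $[0,1]$. The partial sums are non-negative, so a single neuron per layer can carry them. Thus $S_r$ is a network of bounded width and depth $O(r)$, and its path norm is at most
$$1+4\sum_{j\ge1}(1+c)^{-j}=1+4/c.$$
For $u,v\in[0,1]$ let $\mathrm{Mult}_r(u,v)=\sigma(t)-\sigma(t-1)$, where $t=2S_r(\frac{u+v}2)-\frac12S_r(u)-\frac12S_r(v)$. This function takes values in $[0,1]$ and differs from $uv$ by at most $4^{-r}$. Since $\sigma(t)=(\alpha_c(t)+ct)/(1+c)$, it is a network of bounded width and depth $O(r)$, with path norm at most some $R=R(c)\ge1$.

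Put $\mathbf y=\mathbf x/(1-\delta)\in[0,1]^d$, so that $f=\sum_{\mathbf k}a_{\mathbf k}(1-\delta)^{\|\mathbf k\|_1}\mathbf y^{\mathbf k}$. Choose $n=O(m)$ and $r=O(m)$ such that
$$A(1-\delta)^n+An4^{-r}\le2^{-m}.$$
We approximate all monomials in $\mathbf y$ of degree at most $n$ in $\lceil\log_2n\rceil$ rounds. In round $i$, each monomial of degree $j\in(2^{i-1},2^i]$ is obtained by applying $\mathrm{Mult}_r$ to the approximations of two factors of degrees $\lfloor j/2\rfloor$ and $\lceil j/2\rceil$. By induction, a monomial of degree $j\ge1$ is approximated with error at most $(j-1)4^{-r}$ and path norm at most $R^{\lceil\log_2j\rceil}/(1-\delta)$. The last layer adds these approximations and the constant $1$ with the coefficients $a_{\mathbf k}(1-\delta)^{\|\mathbf k\|_1}$. The resulting network $F$ has depth $O(r\log n)$, width $O(n^d)$ and error at most $2^{-m}$. Finally,
$$\|F\|_\times\le A\sup_{j\ge1}(1-\delta)^{j-1}R^{\lceil\log_2j\rceil},$$
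and the right-hand side is finite and independent of $m$.
\end{proof}

\end{document}
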